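# On the end of the glassy phase in sparse matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior measure of sparse rank-one matrix estimation is predicted to remain glassy slightly below the noise threshold of approximate message passing (AMP), which is of order $\rho^2$ for a signal of density $\rho$. We ask where the glass ends. We prove that, as $\rho\to0$, the glassy branch of the Franz–Parisi potential has its spinodal at noise variance $\Delta=\exp[-(1+o(1))/(6\rho)]$, exponentially below the AMP threshold. Above this value an extensive barrier separates the branch from the signal. Below it the potential decreases monotonically towards the signal. We compute the shape of the potential across the transition. Individual metastable states outlive the branch: for every $\rho<1$ and all sufficiently small $\Delta$ there are exponentially many of them, and their quenched complexity is $(4+o(1))\,\Delta\ln^2(1/\Delta)$.

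## I. Introduction

Bayes' rule turns the recovery of a signal from noisy data into the study of a disordered system. When this system has a first order transition, the signal competes with an uninformative metastable branch, on which efficient algorithms can get stuck. Sparse rank-one matrix estimation is a standard example [1].

Antenucci, Franz, Urbani and Zdeborová [2] analysed this branch with one step of replica symmetry breaking (1RSB). They found that it is made of glassy states, and that these states survive where AMP already succeeds. At density $\rho=0.08$ the effect is small. The AMP threshold is $\Delta\approx0.98\rho^2$, the dominant glassy states disappear at $0.95\rho^2$, and the last solutions of positive complexity disappear at $0.90\rho^2$. This suggests that the glass is attached to the hard phase and ends soon after it.

We ask whether this is so, and find that it is not. At small $\rho$ the glassy branch extends to a noise level exponentially small in $1/\rho$. Moreover, exponentially many metastable states are present at every sufficiently small noise, even at densities for which there is no hard phase.

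The reason is the atom of the prior at zero. The posterior does not fix the number of nonzero components. Away from the signal it selects nearly empty configurations, of density about $9\Delta\ln(1/\Delta)$, which fit the noise exceptionally well. When the noise decreases these configurations shrink, and this almost cancels the growing pull of the signal.

The effect of glassy states on sampling has since been studied by physics methods [3,4]. Rigorous barriers inside the hard phase were obtained, for configurations of prescribed size, by Gamarnik, Jagannath and Sen [5] and by Ben Arous, Wein and Zadik [6]. The former work is the closest to ours. It treats linear sparsity, and it also controls the slope of the potential through a conjugate field. Obstructions in the easy phase are known for planted clique [7] and for models of sublinear sparsity [8,9]. In particular, [9] shows that the quenched Franz–Parisi potential can be non-monotone when estimation is easy. These works do not locate the spinodal of the posterior studied in [2] or count its states.

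The nearly empty states are related to large-average submatrices [10,11], whose frozen 1RSB structure at small density was derived with replicas in [12]. For spins $0,\pm1$ without a signal, McKenna and Wu [13] compute the annealed number of local optima. Sellke [14] used gapped optima to prove slow mixing in the Sherrington–Kirkpatrick model. Our count is quenched and concerns sets with extensive barriers.

Sections II and III define the model and two notions of metastability. Section IV states the results. Section V describes the nearly empty configurations, Section VI locates the spinodal, and Section VII computes the complexity. We conclude in Section VIII.

## II. Model

The signal $x^{(0)}\in\{0,\pm1\}^N$ has independent components drawn from
$$P_X=(1-\rho)\,\delta_0+\frac\rho2(\delta_1+\delta_{-1}),\qquad 0<\rho<1 .$$
One observes the symmetric matrix
$$Y_{ij}=\frac{x^{(0)}_ix^{(0)}_j}{\sqrt N}+\xi_{ij},$$
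where the $\xi_{ij}$, $i<j$, are independent centred Gaussians of variance $\Delta$. We give the diagonal entries variance $2\Delta$. Taking variance $\Delta$, as in [2], changes log-weights by $O(\sqrt N)$ and single-site weight ratios by a factor tending to one, so it affects none of the results.

For $\Delta<\rho^2$ the top eigenvector of $Y$ has limiting squared cosine $1-\Delta/\rho^2$ with the signal [15]. Estimation is therefore easy when $\Delta\ll\rho^2$.

## III. The posterior measure and metastability

Call site $i$ *active* if $x_i\ne0$, and let $|x|$ be the number of nonzero components of $x$. The posterior is
$$\pi(x)\propto w(x)\,e^{(x\cdot x^{(0)})^2/(2N\Delta)},\qquad w(x)=z^{|x|}\,e^{G(x)-|x|^2/(4N\Delta)} .$$
Here $z=\rho/(2-2\rho)$, and $G(x)=x^{\mathsf T}\xi x/(2\Delta\sqrt N)$ is a Gaussian process with covariance $(x\cdot x')^2/(2N\Delta)$. We use the units
$$L=\ln\frac1\Delta,\qquad K=N\Delta L,\qquad \mathcal E=N\Delta L^2,$$
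$$u=\frac{|x|}K,\qquad v=\frac{x\cdot x^{(0)}}K,\qquad g=\frac{G(x)}{\mathcal E}.$$
Then $G(x)$ has variance $u^2\mathcal E/2$, and
$$\pi(x)\propto z^{|x|}\exp\Big[\mathcal E\Big(g-\frac{u^2}4+\frac{v^2}2\Big)\Big].\tag{1}$$

The first notion of metastability is a local minimum of the quenched Franz–Parisi potential [16],
$$V(m)=-\lim_{N\to\infty}\frac1N\ln\frac{\pi(x\cdot x^{(0)}=\lfloor Nm\rfloor)}{\pi(x\cdot x^{(0)}=0)},\qquad |m|<\rho .$$
The limit exists in probability by Lemma 3 below.

The second notion concerns individual states. Two configurations are *neighbours* if they differ at exactly one site. For a nonempty set $A$, let $\partial A$ be the set of its points that have a neighbour outside $A$. The *leakage* of $A$ is $\pi(\partial A)/\pi(A)$. Consider any single-site Markov chain with invariant measure $\pi$, started from $\pi(\cdot\,|A)$. Its law at each time is at most $\pi/\pi(A)$, so it leaves $A$ within $T$ steps with probability at most $T$ times the leakage.

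## IV. Summary of main results

**Theorem 1 (spinodal).** *For every $\epsilon\in(0,1/6)$ there are $\rho_0,c\in(0,1)$ such that (a) and (b) hold for all $\rho<\rho_0$.*

*(a) If $e^{-(1/6-\epsilon)/\rho}\le\Delta\le\rho$, then $V(m)\ge\epsilon m^2/(2\Delta)$ for $|m|\le c\Delta$.*

*(b) If $\Delta\le e^{-(1/6+\epsilon)/\rho}$, then $V$ is strictly decreasing on $[0,(1-\epsilon)\rho]$.*

*(c) If $\rho\to0$ and $\rho L\to\kappa\in(0,\infty)$, then, locally uniformly in $h$,*
$$\frac{V(\Delta h)}\Delta\longrightarrow\frac32\Big[h\,\operatorname{arsinh}\frac h{9\kappa}-\sqrt{h^2+81\kappa^2}+9\kappa\Big]-\frac{h^2}2 .$$

In case (a), a single-site sampler equilibrated on $\{|x\cdot x^{(0)}|\le c\Delta N\}$ stays there for a time exponential in $N$. In case (b) this barrier is gone, but the next theorem shows that the landscape does not become trivial.

**Theorem 2 (complexity).** *Fix any $\rho\in(0,1)$ and $\epsilon>0$. There are $\eta,\Delta_0>0$ such that, for each $\Delta<\Delta_0$, the following holds with probability tending to one as $N\to\infty$.*

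*(a) There are at least $e^{(4-\epsilon)\mathcal E}$ disjoint sets of leakage at most $e^{-\eta\mathcal E}$. On all of them $|x|\le9K$ and $|x\cdot x^{(0)}|\le\epsilon K$.*

*(b) Every family of disjoint sets of leakage at most $1/2$ has at most $e^{(4+\epsilon)\mathcal E}$ members.*

The complexity is thus $(4+o(1))\Delta\ln^2(1/\Delta)$, whether one requires an extensive barrier or almost none.

The constant $1/6$ has a simple explanation. At size $u$ the largest available energy is $g=u^{3/2}$, and $u^{3/2}-u^2/4$ is maximal at $u=9$, $g=27$. The corresponding Parisi parameter is $s=2g/u^2=2/3$, so each site has susceptibility $9s\Delta L=6\Delta L$. An overlap $m$ produces a field $m/\Delta$ on $\rho N$ sites, which returns an overlap $6\rho Lm$.

The difficulty in proving this is that the barrier has order $N\Delta$, smaller than the free energy $\mathcal E$ by a factor $L^2$. Leading-order moment estimates cannot resolve it. We use them only to obtain the geometry of the Gibbs measure, and then compute the response of a single site.

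The results also agree with a formal expansion of the 1RSB equations of [2], which we do not use in the proofs. For $1/2<s<1$ and $m=q_0=0$, keeping the leading exponentials gives
$$q_1\simeq\frac{2\Delta L}{s(1-s)},\qquad \Sigma\simeq\Delta L^2\,\frac{2-3s}{s(1-s)^2},$$
with an instability towards the signal at $\rho L\simeq(1-s)/2$. Theorem 1 corresponds to the zero-complexity value $s=2/3$, and Theorem 2 to the endpoint $s=1/2$.

## V. The moment approach to the posterior measure

We always take $N\to\infty$ first, and $o_N(1)$ refers to this limit. We write $o(1)$ for a quantity whose upper limit in $N$, in absolute value, vanishes in the subsequent limit of $\rho$ and $\Delta$. An event holds *with overwhelming probability* (w.o.p.) if its complement is exponentially unlikely in $N$. Integer parts are omitted.

We condition on the signal. Permuting sites and changing signs, we take $x^{(0)}_i=1$ for $i\le n$ and $x_i^{(0)}=0$ otherwise, with $n/N\to\rho$.

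### A. Counting configurations

Set $\sigma(u,g)=u-g^2/u^2$. The number of configurations of size $uK$ is at most
$$(2eN/uK)^{uK}\le e^{(u+2/L^2)\mathcal E}.\tag{2}$$
The same bound holds for a Hamming sphere of radius $uK$.

A *cell* consists of the configurations with a given $|x|>0$ and with $G(x)$ in a given interval $[j,j+1)$, $j\in\mathbb Z$. We label it by $(u,g)$, where $g\mathcal E$ is the endpoint nearer to zero.

**Lemma 1.** *For $L\ge3$, w.o.p. every cell has at most $e^{(\sigma(u,g)+3/L^2)\mathcal E}$ elements.*

*Proof.* A configuration of size $uK$ lies in the cell with probability at most $e^{-g^2\mathcal E/u^2}$. Apply (2) and Markov's inequality to the polynomially many cells with $|G|\le N^2$. The other cells are empty w.o.p. ∎

A nonempty cell has $\sigma+3/L^2\ge0$, so we may multiply this quantity by $3/2$ in an upper bound. Completing squares gives, for each cell,
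$$\frac1{\mathcal E}\ln\sum_{\rm cell}e^{G-u^2\mathcal E/4}\le\frac{27}4-\frac{(u-9)^2}{12}-\frac3{2u^2}\Big(g-\frac{u^2}3\Big)^2+\frac9{2L^2}+o_N(1).\tag{3}$$

The matching lower bound combines the second moment with concentration, following Frieze [17].

**Lemma 2.** *Fix $u,g,\gamma>0$ with $\sigma(u,g)>\gamma$. Let $S$ be a deterministic set of at least $dN$ sites. If $L$ is large enough and $\ln(1/d)/L$ is small enough, then w.o.p. at least $e^{(\sigma(u,g)-\gamma)\mathcal E}$ vectors $x\in\{0,1\}^N$ supported in $S$ have $|x|=uK$ and $G(x)\ge(g-\gamma)\mathcal E$.*

*Proof.* Let $X$ count the vectors of this size and support with $G\ge g\mathcal E$. Then $\mathbb EX=e^{(\sigma+o(1))\mathcal E}$.

The proportion of pairs sharing $auK$ sites is at most $2^{uK}(uK/|S|)^{auK}=e^{(-au+o(1))\mathcal E}$. The two energies of such a pair have correlation $a^2$. Both exceed $g\mathcal E$ with probability at most $\exp[-2g^2\mathcal E/(u^2(1+a^2))]$. Since $2a\le1+a^2$ and $g^2/u^2<u$,
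$$\frac1{\mathcal E}\ln\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\max_{0\le a\le1}\Big[-au+\frac{g^2}{u^2}\frac{2a^2}{1+a^2}\Big]+o(1)=o(1).$$
The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge e^{-o(1)\mathcal E}$.

Now consider the $j$-th largest energy, with $j=\lceil e^{(\sigma-\gamma)\mathcal E}\rceil$. It is a Lipschitz function of standard Gaussians, with squared constant $u^2\mathcal E/2$. It therefore differs from its mean by $\gamma\mathcal E/2$ with probability at most $2e^{-\gamma^2\mathcal E/(4u^2)}$. The previous bound forces its mean to be at least $(g-\gamma/2)\mathcal E$, and the lemma follows. ∎

### B. The noise in an external field

For integers $|k|\le n\le N$, define
$$\mathcal A(N,n,k)=\mathbb E\ln\sum_{x_1+\dots+x_n=k}w(x),\qquad F_N(y)=\frac1N\mathbb E\ln\sum_xw(x)\,e^{y(x_1+\dots+x_n)} .$$

**Lemma 3.** *If $n/N\to\rho$ and $k/N\to m\in(-\rho,\rho)$, then $\mathcal A/N$ converges to an even concave function $\Psi(m)$. Moreover $F_N(y)\to F(y)=\sup_{|m|<\rho}[\Psi(m)+ym]$.*

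*Proof.* We use the Guerra–Toninelli interpolation [18]. Split the system into two parts and constrain the overlap of each part, which can only decrease the sum. Interpolate between the sum of two independent energies and the energy of the whole system, subtracting half the variance throughout, as $w$ does.

This subtraction cancels the one-replica term in Gaussian integration by parts. The two-replica term is nonnegative, because $(a+b)^2/(N_1+N_2)\le a^2/N_1+b^2/N_2$. Hence $\mathcal A$ is superadditive on the cone $|k|\le n\le N$. Also $|\mathcal A|\le CN$, by Jensen's inequality on one side and by keeping one configuration on the other.

Take two triples whose directions are close to the same interior point, with $N\gg N'$. The larger is the sum of $\lfloor(1-\delta)N/N'\rfloor$ copies of the smaller and a point of the cone. This proves convergence. Superadditivity then gives concavity, and $x\mapsto-x$ gives evenness.

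Gaussian concentration, applied to the $2n+1$ constrained sums, gives the formula for $F$. Values $k/N\to\pm\rho$ are reduced to interior ones by appending $\delta N$ sites of zero overlap, at a cost $O(\delta N)$. ∎

By concentration, $V(m)=\Psi(0)-\Psi(m)-m^2/(2\Delta)$. For $m>0$ let $y(m)=-\Psi'(m+)\ge0$. Then
$$V(m)=\int_0^m\Big[y(m')-\frac{m'}\Delta\Big]dm',\qquad F'(y(m)-)\le m\le F'(y(m)+).\tag{4}$$

Call $y>0$ *regular* if $F$ is differentiable at $y$. This excludes only countably many values. At a regular $y$, convexity gives $F_N'(y)\to F'(y)$. Chernoff's bound shows in addition that $N^{-1}\sum_{i\le n}x_i$ concentrates at $F'(y)$ under the corresponding Gibbs measure.

### C. The frozen structure

The *sparse regime* is the limit $\rho\to0$, $L\to\infty$ with $\ln(1/\rho)/L\to0$. It includes every limit in which $\rho\to0$ and $\rho L$ is bounded below by a positive constant. Let $\langle\cdot\rangle$ denote the average over independent replicas $x,x',\dots$ with weights $w(x)e^{\sum_iy_ix_i}$.

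**Lemma 4.** *Fix $\delta>0$. Far enough in the sparse regime, w.o.p. and for all fields $|y_i|\le\sqrt L$, the following holds outside a set of exponentially small Gibbs measure.*

*(i) Each replica has $|u-9|\le\delta$ and $|g-27|\le\delta$.*

*(ii) Either $x$ and $x'$ share at most $\delta K$ active sites, or $|x-x'|\le\delta K$, or $|x+x'|\le\delta K$.*

*Proof.* The prior and the fields contribute a factor $e^{o(1)u\mathcal E}$. By Lemma 2 with $u=9$ and $g\uparrow27$, the partition function is at least $e^{(27/4-o(1))\mathcal E}$. Comparison with (3) gives (i).

Apply (i) with a much smaller tolerance $\delta'$. Consider pairs that share $9aK$ active sites and have scalar product $\pm9bK$, so that $0\le b\le a\le1+O(\delta')$. There are at most $e^{(9(2-a)+O(\delta')+o(1))\mathcal E}$ such pairs. The sum $G(x)+G(x')$ has variance $(81(1+b^2)+O(\delta'))\mathcal E$, and it must reach $(54-2\delta')\mathcal E$. Up to $O(\delta')+o(1)$, the expected number of pairs has exponent
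$$9(2-a)-\frac{18}{1+b^2}\le-\frac{9a(1-a)^2}{1+a^2}.$$
On the triangle $0\le b\le a\le1$, the left side is continuous and vanishes only at $(0,0)$ and $(1,1)$. Markov's inequality gives (ii). ∎

We also need a bound outside the sparse regime. If $\rho\le1/2$, $L\ge3$ and $|y_i|\le1$, the prior and the fields add at most $u/3$ to (3). The result is less than $-5$ for $u\ge25$, while $x=0$ has weight one. Hence
$$\mathbb E\langle|x|\rangle/N\le25\Delta L+o_N(1).\tag{5}$$

## VI. The spinodal of the glassy branch

Let $\langle\cdot\rangle_t$ have field $t$ on site $1$, field $y$ on sites $2,\dots,n$, and no field elsewhere. Put $P(t)=\mathbb E\langle\mathbf 1_{x_1=1}\rangle_t$, an increasing function of $t$. Reversing $x_1$ together with the off-diagonal entries of row $1$ of $\xi$ shows that $\mathbb E\langle\mathbf 1_{x_1=-1}\rangle_t=P(-t)$. Therefore
$$F_N'(y)=\frac nN\big[P(y)-P(-y)\big]=\frac n{2N}\int_0^y\mathbb E\langle(x_1-x_1')^2\rangle_t\,dt .\tag{6}$$

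Let $O_i\ge0$ be a fixed function of $x_i$, $x_i'$ and of permutation-invariant functions of the pair $(x,x')$. If $y,|t|,|t'|\le y_0$, then for every site $i$,
$$C^{-1}\,\mathbb E\langle O_i\rangle_{t'}\le\mathbb E\langle O_1\rangle_t\le C\,\mathbb E\langle O_i\rangle_{t'},\qquad C=C(y_0).\tag{7}$$
Indeed, exchanging sites $1$ and $i$ preserves the law of $G$. After the exchange the two measures differ only through bounded fields on two sites.

Equations (5)–(7) give an absolute constant $C_0$ such that
$$F'(y)\le C_0\,\rho\Delta L\,y\qquad\text{for regular }y\le1,\ \rho\le\tfrac12,\ L\ge3 .\tag{8}$$

### A. Response to a bounded field

**Proposition 1.** *Fix $y_0$. In the sparse regime, uniformly over regular $y\in(0,y_0]$,*
$$F'(y)=(1+o(1))\,9\rho\Delta L\,\sinh(2y/3).$$

*Proof.* Put $r=9\Delta L$ and fix a small $\delta$ in Lemma 4. Constants depend only on $y_0$.

At $t=0$, site $1$ is equivalent to every site $i>n$. By (7), $\mathbb E\langle|x|\rangle_0/N=2P(0)(1+O(\rho))$. Thus
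$$P(0)=(1+o(1))\,r/2,\qquad C^{-1}r\le P(t)\le Cr\quad\text{for }|t|\le y_0 .\tag{9}$$

*Opposite replicas are rare.* Let $f=\mathbf 1\{|x+x'|\le\delta K\}$, and put
$$\theta=\mathbb E\langle f\rangle_y,\qquad J(t)=\mathbb E\langle f\,(x_1+x_1')\rangle_t .$$
The sign symmetry of site $1$ gives $J(0)=0$. Differentiating, and averaging (7) over $i$, we get
$$|J'(t)|\le8\,\mathbb E\langle f\,\mathbf 1_{x_1+x_1'\ne0}\rangle_t\le C\delta r .$$
Hence $J(y)\le C\delta ry$.

On the other hand, the sites $i\le n$ are equivalent at $t=y$, and the overlap with the signal concentrates. So $\rho J(y)=2\theta F'(y)+o_N(1)$.

Finally, when $f=1$ and Lemma 4(i) holds, $\sum_i(x_i-x_i')^2\ge K$. Equations (6) and (7) then give $F'(y)\ge\rho ry\theta/C-o_N(1)$. The three estimates together yield
$$\theta^2\le C\delta+o_N(1).\tag{10}$$

*A differential equation for $P$.* As in the derivation of the Ghirlanda–Guerra identities [19], we integrate the energy by parts. With $R=x\cdot x'/(9K)$,
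$$\mathbb E\langle\mathbf 1_{x_1=1}\,g\rangle_t=\tfrac12\,\mathbb E\langle\mathbf 1_{x_1=1}(u^2-81R^2)\rangle_t .$$
We substitute $u=9+O(\delta)$ and $g=27+O(\delta)$. The exceptional event contributes $o_N(1)$, since $u$ is bounded and $\max_x|g|$ has bounded second moment as $N\to\infty$. This gives
$$\mathbb E\langle\mathbf 1_{x_1=1}(1-R^2)\rangle_t=\tfrac23P(t)+O(\delta r).$$
Direct differentiation gives
$$P'(t)=\mathbb E\langle\mathbf 1_{x_1=1}(1-x_1')\rangle_t .$$

The two averages differ by at most $\mathbb E\langle O_1\rangle_t$, where $O_i=x_i^2\,|x_ix_i'-R^2|$. In the first two cases of Lemma 4(ii) we have $\sum_iO_i\le C\delta K$. In the third we have $\sum_iO_i\le CK$. By (7) with $t'=y$, and by (10), $\mathbb E\langle O_1\rangle_t\le C\sqrt\delta\,r$ for large $N$.

Using (9), we conclude that $P'(t)/P(t)=2/3+O(\sqrt\delta)$ on $[-y_0,y_0]$. Since $\delta$ is arbitrary, $P'(t)=(1+o(1))(r/3)e^{2t/3}$. Integrating over $[-y,y]$ in (6) completes the proof. ∎

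### B. Response to a strong field

Proposition 1 decides local stability. To exclude a barrier further from the origin we need unbounded fields, for which (7) is no longer useful.

We use Bobkov's inequality [20]. Let $I=\varphi\circ\Phi^{-1}$, where $\varphi$ and $\Phi$ are the standard Gaussian density and distribution function. For any smooth $[0,1]$-valued function $p$ of a standard Gaussian vector,
$$I(\mathbb Ep)\le\mathbb E\sqrt{I(p)^2+\|\nabla p\|^2}.$$
The function $I$ is concave and symmetric about $1/2$, and $I(a)\sim a\sqrt{2\ln(1/a)}$ as $a\to0$.

**Proposition 2.** *Far enough in the sparse regime, every regular $y\le\sqrt L$ satisfies*
$$F'(y)\ge\Delta L\,\min\Big\{8,\ \frac\rho6\big(e^{y/20}-2\big)\Big\}.$$

*Proof.* Assume $F'(y)<8\Delta L$. Let $p(t)=\langle\mathbf 1_{x_1=1}\rangle_t$ and $W(t)=\mathbb E_1p(t)$, where $\mathbb E_1$ averages over row $1$ of $\xi$ only. Then $P=\mathbb EW$.

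*The mean of $W(0)$.* Lemma 4(i) and the equivalence of the sites without field give $P(0)\le5\Delta L$.

On sites $2,\dots,n$ write $x_i^2=x_i+2\cdot\mathbf 1_{x_i=-1}$. The measure $\langle\cdot\rangle_0$ is the one defining $F_N(y)$, with $n-1$ in place of $n$. So the first term contributes $F'(y)+o_N(1)$ to $\mathbb E\langle|x|\rangle_0/N$. The second contributes at most $10\rho\Delta L+o_N(1)$, by the bound $P(-y)\le P(0)\le5\Delta L$ for that system. Hence $2P(0)\ge(9-8-o(1))\Delta L$, and
$$P(0)\ge\Delta L/3 .\tag{11}$$

*The second moment of $W(0)$.* Add a site $0$ with no field and an independent row of noise, keeping the normalization $N$ in $w$. Let $\nu$ be the resulting Gibbs measure at $t=0$. The proof of Lemma 4 applies to it unchanged. Put
$$\alpha=\nu(x_1\ne0\mid x_0=0),\qquad\beta=\nu(x_0\ne0\mid x_1=0).$$
Given the noise among sites $2,\dots,N$, these variables are independent, each with mean $2W(0)$. Splitting the total mass of $\nu$ into the events $\{x_0=0\}$, $\{x_0\ne0,x_1=0\}$ and $\{x_0x_1\ne0\}$ gives
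$$\alpha\beta\le\beta\,\nu(x_1\ne0)+\alpha\,\nu(x_0\ne0)+\nu(x_0x_1\ne0).$$

The first two terms have the same expectation. In the last two, exchangeability lets us replace site $1$ by the average over sites $i>n$. By Lemma 4(i), the active fraction of these sites is at most $10\Delta L$, both under $\nu$ and under $\nu(\cdot\mid x_0=0)=\langle\cdot\rangle_0$, up to an event of vanishing probability. Likewise $\mathbb E\nu(x_0\ne0)\le10\Delta L$. Therefore
$$\mathbb EW(0)^2\le75(\Delta L)^2+o_N(1).\tag{12}$$

*Growth of $W$.* Put $U=\mathbb E_1[p(1-p)]$. Since $p'\ge p(1-p)$, we have $W'\ge U$.

With respect to the standardized entries of row $1$, $\|\nabla G(x)\|\le\sqrt{uL}$, and
$$\nabla p=\big\langle\mathbf 1_{x_1=1}\mathbf 1_{x_1'\ne1}\,(\nabla G(x)-\nabla G(x'))\big\rangle_t .$$
By Lemma 4(i), with probability tending to one, $\mathbb E_1\|\nabla p\|\le7\sqrt L\,U+\Delta^3$ for all $0\le t\le\sqrt L$. Also $I(p)\le I(2p(1-p))$. The inequalities of Bobkov and Jensen now give
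$$I(W)\le I(2U)+7\sqrt L\,U+\Delta^3 .$$

Suppose that $\Delta^2\le W\le\Delta^{1/2}$ and $U\le W/20$. The left side is then at least $(1-o(1))W\sqrt L$, and the right side is at most $(0.55+o(1))W\sqrt L$. This is impossible. So $W'\ge W/20$ throughout this range of $W$, and since $W$ is increasing,
$$W(y)\ge\mathbf 1_{W(0)\ge\Delta^2}\,\min\{\Delta^{1/2},\,e^{y/20}W(0)\}.$$

Using $\min\{a,b\}\ge b-b^2/a$, then (11), (12) and $y\le\sqrt L$, we obtain
$$P(y)\ge e^{y/20}\big(P(0)-\Delta^2\big)-e^{y/10}\Delta^{-1/2}\,\mathbb EW(0)^2-o_N(1)\ge\tfrac12e^{y/20}P(0).$$
The claim follows from (6), (11) and $P(-y)\le P(0)$. It is trivial when $e^{y/20}\le2$. ∎

### C. Proof of Theorem 1

*Part (a).* There is $y_1=y_1(\epsilon)\in(0,1)$ such that $F'(y)\le(1-\epsilon)\Delta y$ for regular $y\le y_1$. If $\rho L\le1/(2C_0)$, this is (8). Otherwise we are in the sparse regime, and it follows from Proposition 1 and $6\rho L\le1-6\epsilon$.

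By (4), $m\le(1-\epsilon)\Delta\,y(m)$ whenever $m\le(1-\epsilon)\Delta y_1$. The integrand in (4) is then at least $\epsilon m/\Delta$, which proves (a).

*Part (c).* Proposition 1 and (4) give $y(\Delta h)\to\frac32\operatorname{arsinh}(h/9\kappa)$, uniformly for bounded $h>0$. Integration gives the formula.

*Part (b).* We are in the sparse regime, and must show $y(m)<m/\Delta$ for $0<m\le(1-\epsilon)\rho$.

Choose an absolute $y_0$ such that $(e^{y/20}-2)/36\ge2y$ for $y\ge y_0$. Proposition 1 below $y_0$, and Proposition 2 above it, give
$$F'(y)\ge(1+\epsilon)\Delta y\qquad\text{for regular }y\le\sqrt L .$$
Since $\rho\ge1/(6L)$, Proposition 2 also gives $F'(y)\ge8\Delta L$ for regular $y\in[\sqrt L/2,\sqrt L]$. By (4), this settles all $m<8\Delta L$.

For larger $m$ write $m=v\Delta L$ and $\psi(v)=\Psi(m)/(\Delta L^2)$. We need $-\psi'(v+)<v$. Equation (3) gives $\psi\le27/4+o(1)$. Lemma 2, applied inside the support of the signal with $u=25$ and $g\uparrow125$, gives $\psi(25)\ge-125/4-o(1)$. By concavity, for $8\le v\le20$,
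$$-\psi'(v+)\le\frac{\psi(v)-\psi(25)}{25-v}\le\frac{38+o(1)}5<v .$$

For $v\ge20$ we use
$$-v^2/4-o(1)\,v\ \le\ \psi(v)\ \le\ v^{3/2}-v^2/4+o(1)\,v .$$
The lower bound comes from a single configuration with $u=v$. For the upper bound, Lemma 1 shows that a nonempty cell has $g\le u\sqrt{u+3/L^2}$. Its exponent $\sigma+3/L^2+g-u^2/4$ increases in $g$ up to this value, and the resulting bound decreases in $u\ge v$.

Comparing $v$ with $(1+\tau)v$ now gives
$$-\psi'(v+)\le\frac{\sqrt v+o(1)}\tau+\frac{(2+\tau)v}4 .$$
For $m\le\rho/3$ take $\tau=1$. The right side is less than $v$ for all $v\ge20$. For $\rho/3<m\le(1-\epsilon)\rho$ take $\tau=\epsilon$, and use $v\ge\rho/(3\Delta L)\to\infty$. ∎

## VII. Metastable states and complexity

In this section $\rho\in(0,1)$ is fixed, and $o(1)$ refers to $\Delta\to0$.

### A. Construction of the states

We prove Theorem 2(a), and may assume $\epsilon<1$. Since $\sigma(8,16)=4$, we can fix $u\in(8,17/2)$ and $g>u^2/4$ with $\sigma(u,g)>4-\epsilon/2$. Put
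$$\tau=\min\Big\{\frac{u-8}4,\ \frac{2g}u-\frac u2\Big\}>0 ,$$
and let $\delta>0$ be small.

Take $x\in\{0,1\}^N$ of size $uK$, supported outside the support of the signal. Decompose any configuration as $x^{\rm in}+x^{\rm out}$, its parts on and off the support of $x$. Call $x$ *typical* if, for every $x^{\rm in}$ and every $b\le\delta$,
$$G(x^{\rm in})\le\frac{(x\cdot x^{\rm in})^2}{|x|^2}\,G(x)+\delta^2\mathcal E,\tag{13}$$
$$\sum_{|x^{\rm out}|=bK}e^{G(x^{\rm in}+x^{\rm out})-G(x^{\rm in})}\le e^{(2b+ub/4+b^2/8+\delta^2)\mathcal E}.\tag{14}$$
These conditions involve only Gaussian variables uncorrelated with $G(x)$, so typicality is independent of $G(x)$.

For a given $x^{\rm in}$, (13) fails with probability at most $e^{-\delta^4\mathcal E/u^2}$. Each increment in (14) has variance at most $(ub+b^2/2)\mathcal E$. By subadditivity of the square root and (2), the square root of the sum has mean at most $e^{(b+ub/8+b^2/16+o(1))\mathcal E}$. So (14) fails with probability at most $e^{-(\delta^2/2-o(1))\mathcal E}$. There are only $3^{uK}=e^{o(1)\mathcal E}$ choices of $x^{\rm in}$. Hence $x$ is atypical with probability at most $e^{-c\mathcal E}$, where $c>0$ does not depend on $\Delta$.

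The expected number of atypical $x$ with $G(x)\ge g\mathcal E$ is thus at most $e^{(\sigma(u,g)-c+o(1))\mathcal E}$. Apply Lemma 2 at $(u,g+\gamma)$ with $\gamma$ small. It follows that, w.o.p., at least $e^{(4-\epsilon/2)\mathcal E}$ typical vectors have $G(x)\ge g\mathcal E$.

Fix one of them, and let $A$ be the Hamming ball of radius $\delta K$ around it. A point of $\partial A$ is obtained by erasing $aK$ sites, activating $bK$ sites and reversing $dK$ sites, with $a+b+d=\delta$. Its overlap with the signal is at most $bK$ in absolute value. By (1), (13) and (14), the total weight of these points, divided by $\pi(x)$, has exponent at most
$$-\frac{2g}u(a+2d)+\frac u2(a-b)+2b+\frac{ub}4+O(\delta^2)+o(1)\ \le\ -\tau\delta+O(\delta^2)+o(1).$$
For small $\delta$ and $\Delta$, the leakage of $A$ is therefore at most $e^{-\tau\delta\mathcal E/2}$.

By (2), each ball meets at most $e^{(2\delta+o(1))\mathcal E}$ others. Taking $\delta<\epsilon/8$ and selecting greedily gives the required disjoint family. ∎

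### B. Upper bound on their number

We prove Theorem 2(b) by showing that every set of leakage at most $1/2$ meets one fixed collection of at most $e^{(4+\epsilon)\mathcal E}$ configurations.

Let $h_i(x)=(\xi x)_i/(\Delta\sqrt N)$. For $\omega=\pm1$, let $\Gamma_i^\omega(x)$ be the change of $\ln\pi$ when site $i$ is switched from $0$ to $\omega$. Uniformly in $x$ and $i$,
$$\frac{\Gamma_i^\omega}L=\frac{\omega h_i}L+\omega x_i^{(0)}v-\frac u2+o(1),\qquad \frac1{\mathcal E}\sum_{i\ \rm active}\Gamma_i^{x_i}=2g+v^2-\frac{u^2}2+o(1)\,u .\tag{15}$$
For fixed $x$, the fields $h_i$ on inactive sites are independent centred Gaussians of variance $uL$.

Let $A$ have leakage at most $1/2$. Put $\mu=\pi(\cdot\,|A)$ and $A^\circ=A\setminus\partial A$. All neighbours of a point of $A^\circ$ lie in $A$. So, for any function $\Theta\ge0$ on ordered pairs of neighbours,
$$\sum_{x\in A^\circ}\mu(x)\sum_{x'\sim x}\Theta(x,x')\le\max_{x'}\sum_{x\sim x'}\frac{\pi(x)}{\pi(x')}\,\Theta(x,x').\tag{16}$$
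We apply (16) three times. Each time we discard a subset of $A^\circ$ of $\mu$-measure $o(1)$. The events on the noise that we use do not depend on $A$.

*Step 1: large configurations are close to the signal.* Call a site *unstable* if changing it can multiply $\pi$ by at least $\Delta^{-2}$. Take $\Theta=\mathbf 1\{\pi(x')\ge\Delta^{-2}\pi(x)\}$. The right side of (16) is at most $2N\Delta^2=o(1)K$. We discard the configurations with more than $K$ unstable sites.

Call a site *noisy* if $|h_i|\ge uL/10$, and put $b=1200$. W.o.p., every $x$ with $u\ge b$ has fewer than $bK$ noisy sites. Otherwise some $x'$ of size $bK$ has $\sum_ix_i'h_i\ge bu\mathcal E/10$. This sum has variance at most $2ub\mathcal E$, so the event has probability at most $e^{-3u\mathcal E}$, while there are at most $e^{(2u+1)\mathcal E}$ pairs $(x,x')$.

Consider a remaining configuration with $u\ge C_1:=25000$. By symmetry assume $v\ge0$. By (15), each active site that disagrees with the signal is noisy or unstable. Hence $v\ge u-2402\ge0.9u$. By (15) again, each inactive site in the support of the signal is noisy or unstable. So $x$ is within distance $1201K$ of $x^{(0)}$, and $|x|\ge\rho N/2$.

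Since $\|\xi\|\le3\sqrt{N\Delta}$ w.o.p., we have $\sum_ih_i^2\le9|x|/\Delta$. The number of noisy sites is then at most $1800N\Delta/\rho=o(1)K$. Thus every remaining configuration with $u\ge C_1$ lies within distance $2K$ of $\pm x^{(0)}$.

*Step 2: few sites can be added.* Fix a small $\delta>0$ and put
$$D=\frac u2-|v|-\sqrt{2u}.$$
Suppose $4\le u\le C_1$ and $D<-2\delta$. Choose $\omega=\pm1$ with $\omega v=|v|$. At least $\rho N/2$ sites of the signal are inactive. Each has $\omega h_i\ge(\sqrt{2u}-\delta)L$ with probability at least $\Delta^{1-c}$, where $c=c(\delta)>0$. By (15), activating such a site with sign $\omega$ increases $\pi$.

By Chernoff's bound there are at least $\rho N\Delta^{1-c}/4$ such sites, except with probability $e^{-\rho N\Delta^{1-c}/16}$. Since $N\Delta^{1-c}\gg\mathcal E$, this holds w.o.p. for all such $x$ at once.

Let $\Theta$ indicate that $|x|\le C_1K$, that $x'$ has one more active site, and that $\pi(x')\ge\pi(x)$. The right side of (16) is at most $C_1K+1$. So the configurations of $A^\circ$ with $4\le u\le C_1$ and $D<-2\delta$ have $\mu$-measure $O(L\Delta^c)=o(1)$. We discard them.

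*Step 3: few sites can be erased.* Let $\Omega=\{3\le u\le C_1,\ D\ge-3\delta\}$. For $x'\in\Omega$ and an inactive site $i$, (15) gives
$$\Gamma_i^\omega\le\Gamma_i^*:=|h_i|-(\sqrt{2u}-4\delta)L .$$
The variables $T_i=\min\{1,e^{0.9\Gamma_i^*}\}$ are independent. With $s=\sqrt{2/u}<0.9$ we have $\mathbb ET_i\le\mathbb Ee^{s\Gamma_i^*}\le2\Delta^{1-4\delta}$. Chernoff's bound and (2) show that, w.o.p., $\sum_iT_i\le12N\Delta^{1-4\delta}$ for all $x'\in\Omega$.

When $x'\in\Omega$ is obtained from $x$ by erasing site $i$, put $\Gamma=\ln[\pi(x)/\pi(x')]$ and $\Theta=|\Gamma|\,\mathbf 1\{\Gamma\le-100\delta L\}$. Otherwise put $\Theta=0$. Since $|\Gamma|e^\Gamma\le20e^{0.95\Gamma}$ for $\Gamma\le0$, we have $e^\Gamma\Theta\le20\Delta^{5\delta}T_i$. The right side of (16) is at most $480N\Delta^{1+\delta}=o(1)\mathcal E$. We discard the configurations with $\sum_{x'}\Theta>\delta\mathcal E$.

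For a remaining configuration with $4\le u\le C_1$, every erasure lies in $\Omega$. Hence $\sum_{i\ \rm active}\Gamma_i^{x_i}\ge-(100u+1)\delta\mathcal E$. Together with (15) and Step 2, this gives
$$|v|\le\frac u2-\sqrt{2u}+2\delta,\qquad g\ge\frac{u^2}4-\frac{v^2}2-O(\delta),\tag{17}$$
with an absolute implied constant.

*Counting.* Since $\mu(A^\circ)\ge1/2$, some configuration of $A$ survives all three steps. It has $u\le4$, or lies within distance $2K$ of $\pm x^{(0)}$, or satisfies (17) with $4\le u\le C_1$. By (2), the first two classes contain at most $e^{(4+o(1))\mathcal E}$ points. In the third class,
$$\sigma(u,g)\le u-\frac{u^2}{16}+\frac{v^2}4+O(\delta)\le\frac{3u}2-\frac{u^{3/2}}{\sqrt8}+O(\delta)\le4+O(\delta),$$
the maximum being attained at $u=8$. By Lemma 1, this class has at most $e^{(4+O(\delta)+o(1))\mathcal E}$ points. Disjoint sets contain distinct points, so taking $\delta$ small completes the proof. ∎

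## VIII. Conclusion

The glassy phase of sparse matrix estimation is not confined to a neighbourhood of the hard phase. Its dominant branch ends at $\ln(1/\Delta)\sim1/(6\rho)$, whereas efficient estimation begins at $\ln(1/\Delta)\sim2\ln(1/\rho)$. Beyond the spinodal the Franz–Parisi potential is monotone, yet at small noise the posterior still has exponentially many traps, which the overlap with the signal does not detect.

Theorem 1 is asymptotic and does not conflict with the numbers of [2], since $e^{-1/(6\rho)}$ drops below $\rho^2$ only for $\rho\lesssim0.02$. Theorem 2 does apply at $\rho=0.08$. If the glassy states disappear near $0.90\rho^2$ there, as the 1RSB computation indicates, they must reappear at lower noise.

The barriers we find are extensive but carry a factor $\Delta$, so the order of limits matters and very large systems are needed to observe them. Our dynamical statements concern samplers started inside a metastable set. We have not determined the threshold of a sampler started from the prior or from the empty configuration. The formal expansion of Section IV places the instability of the most numerous states at $\rho L=1/4$, and it would be interesting to know whether this value governs such a quench.
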